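# A Sharp Complexity Threshold for Symmetric Equilibrium Learning of Bernoulli VAEs from Labelled Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric equilibrium learning trains a decoder and an encoder as two players, each fitting the observed data together with examples completed by the other. We determine how much weight the completed examples can receive before this game becomes intractable. We consider labelled training pairs and networks of unrestricted capacity with $n$ and $m$ conditionally independent binary outputs. Let $\alpha,\beta\in(0,1]$ be the weights of the two completion terms. If $\alpha\beta nm\le1$, every training set has exactly one equilibrium, and an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $1/\varepsilon$. If $\alpha\beta nm\ge1+\delta$ for a fixed $\delta>0$, and $n,m$ are large and polynomially related, then uniqueness can fail and finding an equilibrium to inverse-polynomial accuracy is PPAD-complete. The original objective has $\alpha=\beta=1$ and lies on the hard side.

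## 1 INTRODUCTION

Flach, Schlesinger and Shekhovtsov (2024) replace the evidence lower bound of a variational autoencoder (VAE) by a game between the decoder $p(x|z)$ and the encoder $q(z|x)$. For a distribution $\pi(x,z)$ of labelled pairs, with marginals $\pi(x)$ and $\pi(z)$, their utilities are the case $\alpha=\beta=1$ of

$$
\begin{aligned}
L_p&=\mathbb E_{\pi(x,z)}\log p(x|z)+\alpha\,\mathbb E_{\pi(x)}\mathbb E_{q(z|x)}\log p(x|z),\\
L_q&=\mathbb E_{\pi(x,z)}\log q(z|x)+\beta\,\mathbb E_{\pi(z)}\mathbb E_{p(x|z)}\log q(z|x).
\end{aligned}\tag{1}
$$

The first terms are supervised likelihoods. The second terms train each network on examples completed by the other, with the aim of making the two consistent. This game is derived in their Appendix D and underlies their segmentation experiment.

Their Theorem 1 states that a log-linear relaxation of symmetric learning has a unique, asymptotically stable equilibrium. They present it as indirect evidence that gradient learning also behaves well for actual decoder–encoder pairs. This raises the question of how far such a guarantee extends, and whether a better algorithm could extend it further.

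We answer both questions for game (1) with factorised Bernoulli outputs and unrestricted networks. The answer depends on

$$\rho=\alpha\beta nm,$$

where $n$ and $m$ are the numbers of bits in $x$ and $z$. For $\rho\le1$ the equilibrium is unique, and approximate equilibria are easy to compute. For $\rho\ge1+\delta$ and large, polynomially related dimensions, a training set can encode an arbitrary cyclic Boolean circuit. Finding an equilibrium to inverse-polynomial accuracy is then as hard as finding a Nash equilibrium of a general bimatrix game. The lower bound applies to every learning algorithm, and the training set is the only object we design.

Section 2 fixes the setting, and Section 3 states the two theorems. Section 4 describes the hard training sets. We then discuss related work. All proofs are in the appendices.

## 2 PROBLEM FORMULATION

Let $\pi$ be the empirical distribution of a list of $N$ pairs in $\{0,1\}^n\times\{0,1\}^m$, with repetitions allowed, and let $\alpha,\beta\in(0,1]$. The strategies are

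$$p(x|z)=\prod_{i=1}^np(x_i|z),\qquad q(z|x)=\prod_{j=1}^mq(z_j|x).$$

Each output probability is an arbitrary $[0,1]$-valued function of the input.

**Tables.** We use one notation for both players. There are two *sides* $s\in\{X,Z\}$, and $\bar s$ is the side opposite to $s$. Put

$$n_X=n,\qquad n_Z=m,\qquad \kappa_X=\beta,\qquad \kappa_Z=\alpha .$$

A *point* is an $x$ or a $z$ that occurs in the training set. For a point $y$, let $P(\cdot|y)$ be the distribution produced by the network with input $y$, and let $u_j(y)$ be the probability that its $j$-th output is 1.

A network's outputs at other inputs do not affect its opponent and can be set optimally afterwards. We therefore identify a strategy pair with the table $u=(u_j(y))$. Tables with entries in $(0,1)$ form a log-linear model of polynomial size, whose input features are the indicators of the points.

**Best responses.** For $y$ on side $s$ and $y'$ on side $\bar s$, define

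$$
C(y,y')=\pi(y,y')+\kappa_s\,\pi(y')P(y|y'),\qquad M(y)=\sum_{y'}C(y,y'),
$$

$$
(Tu)_j(y)=\frac1{M(y)}\sum_{y'}C(y,y')\,y'_j. \tag{2}
$$

The player with inputs on side $s$ maximises $\sum_{y,y'}C(y,y')\log P(y'|y)$, whose coefficients depend only on the opponent. Its unique best response is (2), and the gain from switching to it is

$$
\sum_{y\text{ on }s}M(y)\sum_j D_{\rm KL}\big((Tu)_j(y)\,\|\,u_j(y)\big). \tag{3}
$$

Here numbers stand for Bernoulli distributions. We call $u$ an *$\varepsilon$-equilibrium* if (3) is at most $\varepsilon$ for both players. Equilibria are the fixed points of $T$. They exist by Brouwer's theorem, since $M(y)\ge\pi(y)\ge1/N$ makes $T$ continuous.

## 3 THE COMPLETION THRESHOLD

**Uniqueness.** We first show that game (1) is well behaved when the completion weights are small enough.

**Theorem 1.** *Let $\rho\le1$. The following hold for every training set.*

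*(a) There is exactly one equilibrium $u^*$. The iterates of $T$ converge to it from every table, geometrically if $\rho<1$.*

*(b) For rational $\alpha,\beta$, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $1/\varepsilon$.*

*(c) If all entries of $u^*$ lie in $(0,1)$, it is globally asymptotically stable under simultaneous gradient flow in the logits of the table, for any constant positive learning rates.*

Appendix A proves this by tracking squared Hellinger distances. Forming a product distribution costs nothing in this measure. Reading off $m$ marginals costs a factor of at most $m$, because one completed example influences all outputs.

**Hardness.** The factors $n$ and $m$ might appear to be artefacts of this estimate. Our main result shows that they are necessary and that the constant 1 is exact.

Fix $\delta>0$ and $c\ge1$. Call the parameters *supercritical* if $m\le n\le m^c$ and $\rho\ge1+\delta$. The case $n\le m\le n^c$ follows by exchanging the players.

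**Theorem 2.**

*(a) For all supercritical parameters with $m$ sufficiently large, there is a training set of at most $n^6$ pairs with $2^{\Omega(m^{1/10})}$ equilibria, all having finite logits.*

*(b) Let $n$ and rational $\alpha,\beta$ be functions of $m$ that are computable in time polynomial in $m$ and supercritical for all large $m$. Then finding an $n^{-10}$-equilibrium for a given training set is PPAD-complete.*

The proof is in Appendix B. Part (b) includes $\alpha=\beta=1$. Hence no change of learning rates, preconditioner or update rule can reach this accuracy in polynomial time on all training sets, unless all of PPAD is solvable in (randomised) polynomial time.

**The cost of the guarantee.** Below the threshold, completion can change the fit only slightly. By (2), an equilibrium entry $u^*_j(y)$ differs from its supervised estimate by at most $(M(y)-\pi(y))/\pi(y)$. Summing over outputs and averaging over $\pi(y)$ gives at most $\beta m$ for the encoder and $\alpha n$ for the decoder. If $\rho\le1$, one of these numbers is at most 1. For that network, completion changes at most one output bit per training input on average.

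## 4 CIRCUITS FROM TRAINING SETS

We assume $\delta\le1$, without loss of generality. The reduction passes through a simple system of equations.

**Flow networks.** A *flow network* is a directed graph with all in-degrees and out-degrees in $\{1,2\}$. Each vertex has a *phase* in $\{0,1,2,3\}$, which increases by 1 modulo 4 along every arc. A vertex $v$ is either a *gate*, with $(b_v,\omega_v)=(1,1)$, or a *relay*, with $(b_v,\omega_v)=(0,\omega_0)$ for a fixed positive integer $\omega_0$. Its response is

$$R_v(F)=(b_v+F)\,e^{-(b_v+F)/\omega_v},$$

a shifted form of the map of Ricker (1954). It is 1-Lipschitz on $[0,\infty)$.

Let $d_v$ be the out-degree of $v$. A *$\zeta$-solution with gain $G$* is a family of numbers $F_v\ge0$ such that

$$
\Big|F_v-G\sum_{v'\to v}\frac{R_{v'}(F_{v'})}{d_{v'}}\Big|\le\zeta\qquad\text{for all }v. \tag{4}
$$

**Coordinates and weights.** Take supercritical parameters with $m$ large, and put $H=\lfloor m^{1/10}\rfloor$. On each side, reserve $H$ disjoint *address blocks* of $\lceil\sqrt m\rceil$ coordinates. The remaining *signal coordinates* form a set $S_s$ of size $(1-o(1))n_s$.

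Choose positive even integers $k_s\le|S_s|$ such that

$$G:=\sqrt{\alpha\beta k_Xk_Z}\qquad\text{satisfies}\qquad 1+\delta/2\le G^2\le4. \tag{5}$$

To find them, start from $k_X=k_Z=2$ and increase one of them by 2 at a time until the lower bound holds. Each step at most doubles $G^2$, and the bound is reached because $\rho\ge1+\delta$.

Put $w_s=\lceil n^2\sqrt{\kappa_sk_{\bar s}}\rceil$. Since $\kappa_s\ge\alpha\beta\ge n^{-2}$, we have $n\le w_s\le n^3$ and

$$\kappa_sk_{\bar s}\,w_{\bar s}/w_s=G+o(1)\qquad\text{on both sides}. \tag{6}$$

**The training set.** Consider a flow network with at most $H$ vertices, and give each vertex its own address block. Vertices of even phase lie on side $X$ and the others on side $Z$. The *sign* of a vertex is 0 in phases 0 and 1, and 1 in phases 2 and 3. Thus a predecessor and a successor of any vertex lie on the same side and have opposite signs.

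A vertex $v$ on side $s$ contributes the following points.

- Its *centre* $\mathbf c_v$ has all signal coordinates equal to the sign of $v$. It is 1 on the address block of $v$ and 0 on the other blocks.
- Its *active points* are the $k_s$ vectors $\mathbf c_v\oplus\mathbf e_i$, $i\in I_v$, obtained by flipping one coordinate of the centre. Here $I_v$ consists of the first $k_s$ signal coordinates if the sign is 0, and of the last $k_s$ otherwise.

Divide the active points of $v$ equally among its successors. The *anchor* of an active point is the centre of the successor assigned to it. The centres and the constant vectors $\mathbf0,\mathbf1$ of both sides are called *passive*.

The training set contains three kinds of pairs.

1. Each active point of a vertex $v$ on side $s$ is paired $w_sn_{\bar s}\omega_v$ times with its anchor.
2. It is also paired $w_sb_v$ times with the constant vector that is opposite to its anchor on the signal coordinates.
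3. Each passive point is paired $n^5$ times with each constant vector of the other side.

Hence $N=O(Hn^5)\le n^6$ for large $m$. The *inflow* of an active point $y$ on side $s$ is its rescaled completion weight,

$$F(y)=\frac{N\kappa_s}{w_s}\sum_{y'}\pi(y')P(y|y').$$

**Proposition 1.** *Fix $\delta,c,\omega_0$ and $\zeta>0$, and let $m$ be sufficiently large. Suppose that $\|Tu-u\|_\infty\le n^{-2}$ for the training set above. Then, for any choice of one active point $y_v$ at each vertex, the numbers $F_v=F(y_v)$ form a $\zeta$-solution with gain $G$.*

The idea is that an active point outputs its anchor with rare, independent flips. Its completed examples come from points almost complementary to the anchor, so they raise nearly all flip probabilities at once. The number of flips is asymptotically Poisson, and reaching an active point of the next vertex requires exactly one flip. This produces $R_v$. Returning to the sender would require almost all outputs to flip, so influence travels in one direction.

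**Logic.** We use the Pure-Circuit problem of Deligkas et al. (2022). Its input is a circuit, possibly cyclic, in which each node is the output of exactly one operation and an input of exactly one operation. The task is to assign values in $\{0,1,\bot\}$ subject to these rules.

- NOT: if the input is in $\{0,1\}$, the output is its negation.
- NOR: if both inputs are 0, the output is 1. If either input is 1, the output is 0.
- PURIFY: at least one of the two outputs is in $\{0,1\}$. If the single input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (their Corollary 2.3).

**Proposition 2.** *There are $\omega_0$ and $\zeta>0$, depending only on $\delta$, with the following property. Given a rational $G^2$ satisfying (5) and a Pure-Circuit instance, one can construct in polynomial time a flow network of linear size whose gates include the circuit nodes. Every $\zeta$-solution solves the instance when $F_v\le1$ is read as 1, $F_v\ge31$ as 0, and all other values as $\bot$.*

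A gate has a decreasing response and acts as an inverter. A chain of relays amplifies its output because $G>1$. This amplification is what requires $\rho>1$.

## 5 RELATED WORK

**Symmetric Learning.** Theorem 1 of Flach et al. (2024) concerns jointly normalised exponential families and has no supervised terms, so its game differs from (1). As stated, it needs an additional hypothesis: if both families contain all positive joint distributions, every pair $p=q$ is an equilibrium. We do not use that theorem. Schlesinger and Flach (2025) state an analogous result for several unconditional models exchanging synthetic data, and leave its semi-supervised extension open. We know of no earlier complexity classification of (1).

**Wake-Sleep.** Without supervised terms, symmetric learning becomes the algorithm of Hinton et al. (1995), whose convergence for factor analysis was studied by Ikeda et al. (1998). The search problem is then trivial in our model class, because the pair that ignores its inputs and outputs the marginal bit frequencies is an equilibrium. Labelled pairs generally remove this solution.

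**Retraining on Generated Data.** Perdomo et al. (2020) prove that repeated retraining contracts when the data respond weakly to the model. Bertrand et al. (2024) prove local stability for generative models retrained on a mixture of real and synthetic data.

The closest precedent for our dichotomy is due to Anagnostides et al. (2026), who show that performative stability becomes PPAD-complete just above the contraction threshold. Mahrous and Di Pietro (2026) give a spectral threshold and an information-theoretic lower bound for several agents. The reduction of Anagnostides et al. writes the hard problem into a freely chosen map from models to data distributions. In (1) this map is dictated by the learning method. Our contribution is to locate the threshold for this fixed mechanism and to show that a list of training pairs suffices to make it hard.

**Tools.** The Hellinger inequalities below are classical. Implementing PURIFY by two different thresholds follows Deligkas et al. (2022).

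## 6 CONCLUSION

For unrestricted Bernoulli networks trained on labelled pairs, the guarantee of a unique equilibrium and efficiently computable approximate equilibria holds up to $\alpha\beta nm=1$. In large, polynomially related dimensions, any fixed factor beyond this bound admits many equilibria and makes the search problem PPAD-complete.

The lower bound is a worst-case statement at inverse-polynomial accuracy, and it does not conflict with good results on natural data. We leave open the complexity at constant accuracy, for Gaussian outputs, and when one dimension stays bounded.

## A PROOFS FOR THE UPPER BOUND

We first relate approximate equilibria to approximate fixed points. This lemma holds for all $\rho$.

**Lemma 1.** *Put $\Lambda=2N(n+m)$.*

*(a) $T$ is $\Lambda$-Lipschitz in the maximum norm.*

*(b) Every $\varepsilon$-equilibrium satisfies $\|Tu-u\|_\infty\le\sqrt{N\varepsilon}$.*

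*(c) If $\|Tu-u\|_\infty\le\xi\le1/2$, then clipping the entries of $u$ to $[\xi,1-\xi]$ gives a $4(n+m)(\Lambda+2)^2\xi$-equilibrium.*

*Proof.* Changing $u$ to $u'$ changes each $P(y|y')$ by at most $(n+m)\|u-u'\|_\infty$. The vector $C(y,\cdot)$ changes by at most the same amount in $\ell_1$. Since $M(y)\ge1/N$, (a) follows from (2). Part (b) follows from (3) and Pinsker's inequality.

For (c), the clipped table $\bar u$ satisfies $\|T\bar u-\bar u\|_\infty\le(\Lambda+2)\xi$. Insert $D_{\rm KL}(r'\|r)\le(r'-r)^2/(r(1-r))$ and $\sum_{y\text{ on }s}M(y)\le2$ into (3). ∎

For nonnegative vectors put $\Delta(\mathbf a,\mathbf b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. For numbers in $[0,1]$, $\Delta$ refers to the corresponding Bernoulli distributions. We use two facts.

- Merging coordinates cannot increase $\Delta$, by the triangle inequality in $\ell_2$.
- For product distributions, $\Delta$ is at most the sum of its values on the factors. Indeed, if these values are $2(1-B_i)$, the value on the products is $2(1-\prod_iB_i)$, with all $B_i\in[0,1]$.

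Put $\rho_s=\kappa_sn_{\bar s}$, so that $\rho=\rho_X\rho_Z$, and define

$$
D_s(u,u')=\sum_{y\text{ on }s}\pi(y)\sum_j\Delta\big(u_j(y),u'_j(y)\big),\qquad
D=\sqrt{\rho_Z}\,D_X+\sqrt{\rho_X}\,D_Z .
$$

Then $\sqrt D$ is a metric that makes the set of tables compact. Let $C_j(y)\in\mathbb R^2$ contain the sums of $C(y,y')$ over $y'_j=0$ and over $y'_j=1$. Primes on $C$, $M$ and $P$ refer to the table $u'$.

**Lemma 2.** *For all tables $u,u'$,*

$$\sum_{y\text{ on }s}\sum_j\Delta\big(C_j(y),C'_j(y)\big)\le\rho_sD_{\bar s}(u,u').$$

*Proof.* The vector $C_j(y)$ is obtained by merging supervised weights and completion weights. The supervised weights are the same for both tables, so

$$\Delta\big(C_j(y),C_j'(y)\big)\le\kappa_s\sum_{y'}\pi(y')\Big(\sqrt{P(y|y')}-\sqrt{P'(y|y')}\Big)^2 .$$

By the product inequality, the sum over $y$ is at most $\kappa_sD_{\bar s}(u,u')$. There are $n_{\bar s}$ values of $j$. ∎

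**Proof of Theorem 1.**

*(a)* Expanding the squares gives

$$
\Delta\big(C_j(y),C'_j(y)\big)=\Big(\sqrt{M(y)}-\sqrt{M'(y)}\Big)^2+\sqrt{M(y)M'(y)}\;\Delta\big((Tu)_j(y),(Tu')_j(y)\big).
$$

We have $\sqrt{M(y)M'(y)}\ge\pi(y)$. Equality means that $y$ receives no completion weight under either table, and then the two best responses at $y$ coincide. Lemma 2 therefore gives $D_s(Tu,Tu')\le\rho_sD_{\bar s}(u,u')$, strictly if the left side is positive. Consequently,

$$D(Tu,Tu')<\sqrt\rho\;D(u,u')\qquad\text{for }u\ne u'. \tag{7}$$

A strictly distance-decreasing self-map of a compact metric space has a unique fixed point, which attracts all orbits (Edelstein, 1962). For $\rho<1$, (7) also gives the geometric rate.

*(b)* Let $\tilde T$ be the best-response map with both completion weights multiplied by $1-\xi/2$. This removes at most a fraction $\xi/2$ of each $M(y)$, so $\|\tilde Tu-Tu\|_\infty\le\xi/2$. By (7), $\tilde T$ contracts $D$ by the factor $1-\xi/2$.

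Since $\Delta(r,r')\ge(r-r')^2$, after $O\big(\xi^{-1}\log\frac{Nnm}{\alpha\beta\xi}\big)$ iterations we have $\|\tilde Tu-u\|_\infty\le\xi/2$. Rounding errors accumulate at most additively in $\sqrt D$, so polynomially many bits suffice. Apply Lemma 1(c) with a suitable inverse-polynomial $\xi$.

*(c)* Write $u_j(y)=\sigma(\theta_j(y))$, where $\sigma$ is the logistic function. With learning rates $\eta_j(y)>0$, the flow is

$$\dot\theta_j(y)=\eta_j(y)\,M(y)\big((Tu)_j(y)-u_j(y)\big).$$

Fix $y$ and $j$. Write $r=u_j(y)$, $(r_0,r_1)=(1-r,r)$ and $C_j(y)=(Y_0,Y_1)$, and mark equilibrium values by stars. Put

$$\chi(r)=\Delta(r,r^*),\qquad \phi_\nu=\sqrt{r_\nu^*/r_\nu},\qquad B=\sum_{\nu=0,1}\sqrt{r_\nu r^*_\nu}.$$

Then $\chi=2-2B$, $\chi'=\phi_0-\phi_1$ and $Y^*_\nu=M^*r^*_\nu$. Hence

$$\sum_\nu\phi_\nu Y_\nu=MB-\chi'(r)(Y_1-Mr),\qquad \sum_\nu Y_\nu^*/\phi_\nu=M^*B .$$

Using $2\sqrt{Y_\nu Y^*_\nu}\le\phi_\nu Y_\nu+Y^*_\nu/\phi_\nu$, we obtain

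$$
\chi'(r)(Y_1-Mr)\le\Delta\big(C_j(y),C_j^*(y)\big)-\tfrac12(M+M^*)\,\chi(r). \tag{8}
$$

The left side is the time derivative of

$$V_{y,j}=\frac1{\eta_j(y)}\int_{\theta_j^*(y)}^{\theta_j(y)}\chi'(\sigma(\tau))\,d\tau .$$

The integrand is strictly increasing and vanishes at $\theta^*_j(y)$. Thus $V_{y,j}$ is positive elsewhere and tends to infinity as $|\theta_j(y)|\to\infty$.

Let $V_s$ be the sum of these functions over side $s$, and put $V=\sqrt{\rho_Z}V_X+\sqrt{\rho_X}V_Z$. Finite logits imply $M,M^*>\pi(y)$. By (8) and Lemma 2,

$$\dot V<-(1-\sqrt\rho)\,D(u,u^*)\le0\qquad\text{for }u\ne u^*.$$

So $V$ is a strict, coercive Lyapunov function. ∎

## B PROOFS FOR THE LOWER BOUND

**Proof of Proposition 1.** All estimates are uniform as $m\to\infty$, with constants depending only on $\delta,c,\omega_0$. Call a quantity *negligible* if it is at most $\exp(-m^{\Omega(1)})$. It remains negligible after multiplication by a fixed power of $n$.

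Let $y$ be an active point of a vertex $v$ on side $s$. The share of $M(y)$ that does not come from its training pairs with the anchor is

$$t(y)=\frac{b_v+F(y)}{n_{\bar s}\omega_v+b_v+F(y)}. \tag{9}$$

Let $\tau_j(y)$ be the probability under $P(\cdot|y)$ that output $j$ differs from the anchor. By (2) and the hypothesis,

$$\tau_j(y)\le t(y)+n^{-2}. \tag{10}$$

An active point $y'$ of a vertex $v'$ on side $\bar s$ occurs in $w_{\bar s}(n_s\omega_{v'}+b_{v'})$ training pairs. By (6), its contribution to $F(y)$ is

$$\frac{G+o(1)}{k_{\bar s}}\;n_s\,\omega_{v'}\,P(y|y'). \tag{11}$$

*Step 1: passive points contribute negligibly.* A passive point $y'$ is paired at least $n^5$ times with each of $\mathbf0$ and $\mathbf1$, whereas $NM(y')\le2N=O(Hn^5)$. All entries of $Tu$ at $y'$, and hence those of $u$, are at distance $\Omega(1/H)$ from both 0 and 1. Every outcome of $P(\cdot|y')$ therefore has probability at most $(1-\Omega(1/H))^m$, which is negligible.

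*Step 2: weight travels only along arcs.* For an active point $z$ on side $Z$, (11) and $P\le1$ give $F(z)=O(Hm)$. By (9) and $m\le n$,

$$t(z)=O(Hm/n),\qquad 1-t(z)=\Omega(1/H).$$

An active point $x$ on side $X$ differs from the anchor of $z$ in at least one coordinate. Thus (10) gives $P(x|z)=O(Hm/n)$. Applying (11) again yields $F(x)=O(H^2m)$, and so $1-t(x)=\Omega(H^{-2})$.

All flip probabilities of all active points are therefore at most $1-\Omega(H^{-2})$. The probability of flipping an entire address block is at most $\exp(-\Omega(\sqrt m/H^2))$, which is negligible.

Call the active points with anchor $\mathbf c_v$ the *feeders* of $v$. Any other active point must flip an entire address block to produce an active point of $v$. Hence only feeders contribute non-negligibly to the inflows at $v$.

*Step 3: inflows are bounded.* Let $y$ be an active point of $v$ on side $s$, with anchor $\mathbf c_{v^+}$. Up to a negligible amount, the share $t(y)$ belongs to the feeders of $v$ and to the constant vector paired with $y$. Each of these differs from $\mathbf c_{v^+}$ in all signal coordinates except at most one, because the predecessors of $v$ have the opposite sign to $v^+$. Together with (10), this gives

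$$(|S_{\bar s}|-1)\,t(y)-o(1)\le\sum_j\tau_j(y)\le n_{\bar s}\,t(y)+o(1). \tag{12}$$

For an active point $y^+=\mathbf c_{v^+}\oplus\mathbf e_i$ of $v^+$,

$$P(y^+|y)=\tau_i(y)\prod_{j\ne i}\big(1-\tau_j(y)\big). \tag{13}$$

By (10) and (12), this is at most

$$\big(t(y)+n^{-2}\big)\exp\big(2-n_{\bar s}t(y)/2\big)=O(1/n_{\bar s}).$$

Now use (11) with the sides exchanged. Each feeder on side $s$ contributes $O(1/k_s)$ to $F(y^+)$, and $v^+$ has at most $2k_s$ feeders. Thus every active point has inflow $O(1)$.

*Step 4: the response.* Keep the notation of Step 3 and put $\lambda=(b_v+F(y))/\omega_v$. Since $F(y)=O(1)$, (9) gives $n_{\bar s}t(y)=\lambda+o(1)$. By (10) and (12), $\max_j\tau_j(y)=o(1)$ and $\sum_j\tau_j(y)=\lambda+o(1)$. The product in (13) is therefore $e^{-\lambda}+o(1)$.

It remains to estimate $\tau_i(y)$ for $i\in I_{v^+}$. A feeder of $v$ agrees with $\mathbf c_{v^+}$ at $i$ only if it equals $\mathbf c_{v^-}\oplus\mathbf e_i$ for a predecessor $v^-$. There are at most two such feeders. They exist only if $I_{v^-}$ and $I_{v^+}$ intersect. These sets lie at opposite ends of $S_{\bar s}$, so an intersection forces $k_{\bar s}>|S_{\bar s}|/2$. By Step 3, such feeders then contribute $O(1/k_{\bar s})=o(1)$ to $F(y)$.

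In either case, $n_{\bar s}\tau_i(y)=\lambda+o(1)$. Hence

$$n_{\bar s}\,\omega_v\,P(y^+|y)=\omega_v\lambda e^{-\lambda}+o(1)=R_v(F(y))+o(1).$$

Writing $v(y)$ for the vertex of $y$ and summing (11), we obtain

$$F(y^+)=\frac G{k_s}\sum_{y\text{ feeder of }v^+}R_{v(y)}(F(y))+o(1). \tag{14}$$

The main term does not depend on the choice of $y^+$ at $v^+$. So the inflows at any one vertex agree up to $o(1)$. Each predecessor $v$ supplies $k_s/d_v$ feeders, and $R_v$ is 1-Lipschitz. Equation (14) therefore gives (4) with error $o(1)$. ∎

**Proof of Proposition 2.** Define the *activity* of a gate by

$$A_v=eR_v(F_v)=(1+F_v)e^{-F_v}\in(0,1].$$

It decreases in $F_v$. A gate with value 1 has $A_v\ge2/e>1/2$. A gate with value 0 has $A_v\le32e^{-31}<2^{-23}$.

*Wires.* All gates have phase 0. A *wire of strength* $K\ge1$ from a gate $v$ to another gate is a path of $l$ arcs whose interior vertices are new relays. We take $l$ to be the least multiple of 4 for which

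$$\Gamma:=G^l/(e\,d_v)\ge K.$$

By (5), $\Gamma\le16K$. We use only $K=2^{17}$ (*strong*) and $K=2^6$ (*weak*), so $l$ is bounded in terms of $\delta$.

In a $\zeta$-solution with $\zeta\le1$, induction along the wire bounds every relay inflow by $2^l$. A relay satisfies $0\le F-R(F)\le F^2/\omega_0$, and each arc multiplies earlier errors by at most 2. Thus the term that the wire contributes to (4) at its end differs from $\Gamma A_v$ by at most

$$2^l\big(\zeta+2\cdot4^l/\omega_0\big).$$

Choose $\omega_0$ and $\zeta\le1/4$ so that this is at most $1/8$ for all the wire lengths that can occur.

Call a wire *off* if $\Gamma A_v\le1/4$ and *on* if $\Gamma A_v\ge32$. The following conditions suffice.

| Wire | Off if | On if |
|---|---|---|
| strong | $A_v\le2^{-23}$ | $A_v\ge2^{-12}$ |
| weak | $A_v\le2^{-12}$ | $A_v\ge1/2$ |

A gate whose incoming wires are all off has inflow at most $2(\frac14+\frac18)+\frac14=1$, and hence value 1. A gate with an incoming wire that is on has inflow at least 31, and hence value 0. Both kinds of wire are off when their source has value 0, and on when it has value 1.

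*Operations.* For NOT and NOR, join each input to the output by a strong wire. The preceding paragraph gives the required rules.

For PURIFY with input $v$ and outputs $v_1,v_2$, add gates $v_1',v_2'$. Use strong wires $v\to v_1'$, $v_1'\to v_1$ and $v_2'\to v_2$, and a weak wire $v\to v_2'$. An input in $\{0,1\}$ is negated twice on each branch and is therefore copied. For an arbitrary input there are two cases.

- If $A_v\ge2^{-12}$, then $v_1'$ has value 0, so $v_1$ has value 1.
- If $A_v<2^{-12}$, then $v_2'$ has value 1, so $v_2$ has value 0.

At least one output is thus in $\{0,1\}$. All in-degrees and out-degrees are 1 or 2, and each operation uses a bounded number of vertices. ∎

**Proof of Theorem 2.** Take $\omega_0$ and $\zeta$ from Proposition 2.

*(b)* Finding an approximate fixed point of a polynomial-time computable self-map of a cube with a given Lipschitz constant is in PPAD (Etessami and Yannakakis, 2010). Membership therefore follows from Lemma 1(a) and (c).

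For hardness, take a Pure-Circuit instance. Choose $m$, polynomial in its size, large enough that Proposition 1 applies and the network of Proposition 2 has at most $H$ vertices. Build the training set of Section 4, which has $N\le n^6$. By Lemma 1(b), every $n^{-10}$-equilibrium satisfies $\|Tu-u\|_\infty\le n^{-2}$. Its inflows can be computed in polynomial time, and by Propositions 1 and 2 they solve the instance.

*(a)* Take a network consisting of $\Omega(H)$ disjoint pairs of gates, with the gates in each pair joined by strong wires in both directions. Fix its training set, and let $U$ contain one gate from each pair. We construct a different equilibrium for each $U$.

Define $T_U$ as in (2), except that at every active point $y$ of a gate in $U$, the completion terms in $C(y,\cdot)$ are divided by $\max(1,F(y))$. The total $M(y)$ is adjusted accordingly. This is a continuous self-map of the cube of tables, so it has a fixed point $u$.

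The proof of Proposition 1 applies to $u$ with one change. At the modified points, $\min(F(y),1)$ replaces $F(y)$ in (9) and in $\lambda$. All upper bounds on incoming weights remain valid, because these weights have only been reduced. We obtain (4), for any choice of active points, with $R_v(\min(F_v,1))$ in place of $R_v(F_v)$ for $v\in U$.

Each $v\in U$ thus sends activity at least $2/e$ into its wire. Its partner $v'$ has $F_{v'}\ge31$, so the returning wire is off and

$$F_v\le\tfrac14+\tfrac18+\tfrac14<1.$$

This holds at every active point of $v$. No completion term was therefore reduced, and $Tu=T_Uu=u$.

The inflows of this equilibrium are below 1 at the gates in $U$ and at least 31 at their partners, so they determine $U$. This gives $2^{\Omega(H)}$ distinct equilibria.

Finally, at any equilibrium the entries of passive points lie in $(0,1)$, since these points are paired with both constant vectors. Every active point then receives positive completion weight from both constant vectors, so its entries also lie in $(0,1)$. All logits are finite. ∎
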